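\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}

\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hC}{\widehat{\mathcal{C}}}

\begin{document}

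\title{Linear control systems on nilpotent homogeneous spaces as tangent models for control sets near an equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth control-affine system that satisfies the Lie algebra rank condition at an equilibrium of its drift has a tangent system there, which is a linear control system on a nilpotent homogeneous space. Suppose that the tangent system has a control set with nonempty interior. We prove that this set is unique, describe its closure explicitly, and show that it is the limit of rescaled local control sets of the original system as the control range $\rho\Omega$ shrinks. We assume neither the Kalman condition, nor hyperbolicity, nor a finite-dimensional Lie algebra.

The hypothesis holds whenever the linearized drift is invertible on the even layers of the bracket filtration. At a hyperbolic equilibrium, the rank condition alone gives exactly one local control set with nonempty interior for small $\rho$, of volume asymptotic to $c\rho^Q$ with an explicit integer $Q$. If the even layers carry no real eigenvalue, it gives local controllability with arbitrarily small controls. When the hypothesis fails, a polynomial one-input system satisfying the rank condition everywhere can have infinitely many control sets with nonempty interior accumulating at the equilibrium.
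\end{abstract}

\section{Introduction}

Linear control systems (LCSs) on Lie groups go back to Markus \cite{Markus} and to Ayala and Tirao \cite{AT}. Much of their interest comes from a theorem of Jouan \cite{Jouan}: a control-affine system whose vector fields are complete and generate a transitive finite-dimensional Lie algebra can be represented in this form on a Lie group or a homogeneous space. On groups there are now general results on controllability and control sets \cite{DS16,DR,DS25,DS26}, and a classification of the singular systems on the Heisenberg group \cite{DDR}. For the homogeneous spaces of the Heisenberg group, Da Silva, Duman and Kizil classified the LCSs in \cite{DKD} and determined in \cite{DDK} the control sets of the singular one-input systems on the plane. Among them are an unbounded control set enclosed by half-lines and exponential curves, and systems that satisfy the Lie algebra rank condition (LARC) but have only one-point control sets.

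Few nonlinear systems generate a finite-dimensional Lie algebra, so one may ask what such examples say about all the others. In this paper we show that they are local models. Consider a smooth control-affine system with control range $\rho\Omega$, and an equilibrium $p$ of its drift at which the LARC holds. Let $V_k$ be spanned by the values at $p$ of the brackets that contain at most $k$ control vector fields. The linearization $A$ of the drift induces a map $A_k$ on each layer $V_k/V_{k-1}$. If the $k$-th layer is magnified by $\rho^{-k}$, the system converges as $\rho\to0$ to an LCS on a nilpotent homogeneous space, which we call the tangent LCS.

Our main result, Theorem \ref{main}, says that if the tangent LCS has a control set with nonempty interior, then magnified local control sets of the nonlinear system converge to it, from inside and from outside, on compact sets. The spectrum of $A$ is arbitrary. The statement is a counterpart, for control sets, of Mitchell's theorem on tangent cones in sub-Riemannian geometry \cite{Mitchell}. Always under the LARC at $p$, we obtain the following.
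\begin{itemize}
\item The hypothesis holds if $A_k$ is invertible for every even $k$. If these $A_k$ have no real eigenvalue, the system is locally controllable at $p$ in bounded time with arbitrarily small controls. Among conditions on the maps $A_k$, both are optimal when any number of inputs is allowed (Corollary \ref{nonlinear} and Remark \ref{sharp}).
\item If $p$ is hyperbolic, then for small $\rho$ there is exactly one local control set with nonempty interior. Its volume is asymptotic to $c\rho^Q$, where $c>0$ and $Q=\sum_k k\dim(V_k/V_{k-1})$ (Theorem \ref{hyperbolic}).
\item The unbounded region of \cite{DDK} is the limit shape for every planar one-input system with $\dim V_1=1$, $\dim V_2=2$, $A_1=0$ and $A_2<0$ (Section \ref{plane}).
\item Without the hypothesis, even local finiteness of the control sets with nonempty interior fails for polynomial systems (Theorem \ref{infinite}).
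\end{itemize}
At a non-hyperbolic equilibrium we describe only the part of the control set that is visible at the scale $\rho$. We give no general test for the hypothesis when some even layer is singular.

The tangent system itself is not new. It is the solvable approximation of Crouch \cite{Crouch}; see also \cite{BS,Hermes}. Such approximations are valid on bounded time intervals, whereas a control set involves arbitrarily long trajectories, which may leave the region where the approximation holds. Earlier results on control sets for small control ranges use a controllable linearization \cite{CS} or an inner pair condition \cite{CK,Kawan}, and both fail in the Heisenberg models of Section \ref{plane}. The existence theorems \cite{DR,DS25} require only the LARC and conditions on the drift, but they concern LCSs on groups. Our local controllability condition reduces to that of Hermes \cite{Sus83} when the even layers vanish, although we make no claim about small time.

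Section \ref{preli} recalls what we need about control sets and constructs the tangent LCS. Section \ref{model} determines its control set with nonempty interior. Section \ref{nonlin} returns to the nonlinear system, proves the convergence theorem, and then treats the hyperbolic and the singular cases.

\section{Preliminaries}\label{preli}

\subsection{Control-affine systems}

Let $f_0,\ldots,f_m$ be smooth vector fields on an $n$-dimensional manifold $M$, and let $\Omega\subset\R^m$ be compact and convex with $0\in\inner\Omega$. For $\rho>0$ we consider
$$\Sigma^\rho:\quad \dot x=f_0(x)+\rho\sum_{j=1}^m\omega_j(t)f_j(x),$$
with measurable controls $\omega:\R\to\Omega$. The positive and negative orbits of $x$ are denoted by $\OC^\pm(x)$. The LARC holds at $x$ if the Lie algebra generated by $f_0,\ldots,f_m$ spans $T_xM$.

\begin{definition}
A control set is a nonempty set $\CC$ that is maximal with the following two properties: each $x\in\CC$ has a trajectory remaining in $\CC$ for all $t\geq0$, and $\CC\subset\cl\OC^+(x)$ for each $x\in\CC$. For an open set $N\subset M$, a control set in $N$ is a control set of the system with state space $N$.
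\end{definition}

The following facts are standard; see \cite[Section 3.2]{CK} and \cite{Sus76}.

\begin{proposition}\label{standard}
Assume that the LARC holds at every point.
\begin{enumerate}
\item If $q$ is an interior point of a control set $\CC$, then $\OC^\pm(q)$ are open, $\inner\CC=\OC^+(q)\cap\OC^-(q)$, and $\inner\CC$ is dense in $\CC$. In particular, $q$ lies on a periodic trajectory contained in $\inner\CC$. Conversely, a nonempty open set whose points can be steered to each other lies in a control set.
\item If $y\in\inner\OC^+(x)$, then some piecewise constant control steers $x$ to $y$, with an endpoint that has rank $n$ as a function of the lengths of the pieces. This also holds for unrestricted controls.
\item Every nonempty compact positively invariant set contains a control set with nonempty interior.
\end{enumerate}
\end{proposition}

We also use the usual compactness of trajectories. If the vector fields converge locally uniformly, a locally bounded sequence of solutions has a subsequence that converges locally uniformly to a solution of the limit system, the controls converging weakly$^*$.

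\subsection{The tangent LCS at an equilibrium}

From now on, $f_0(p)=0$ and the LARC holds at $p$. Let $\FC_k$ be the real span of the iterated brackets of $f_0,\ldots,f_m$ in which $f_1,\ldots,f_m$ occur, in total, at least once and at most $k$ times. Then
$$[f_0,\FC_k]\subset\FC_k,\qquad[\FC_k,\FC_l]\subset\FC_{k+l}.$$
The spaces $V_k=\FC_k(p)$ form a flag $0=V_0\subset V_1\subset\cdots\subset V_r=T_pM$. The linearization $A$ of $f_0$ at $p$ preserves this flag, because $[f_0,Y](p)=-AY(p)$. We write $A_k$ for the induced map on $V_k/V_{k-1}$. Conditions on $A_k$ are regarded as satisfied when this layer is zero. The Kalman condition means that $V_1=T_pM$.

An LCS on a homogeneous space $G/L$ is a system whose control fields come from the action of $G$, and whose drift is induced by a one-parameter group of automorphisms of $G$ preserving $L$. Inversion in $G$ gives the convention $L\backslash G$ of \cite{DDK}. We include a proof of the next proposition, which is essentially contained in \cite{Crouch,BS}, to fix the normal form.

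\begin{proposition}\label{tangent}
There are coordinates $x=(x_1,\ldots,x_d)$ centered at $p$, each $x_i$ being real or complex and having a weight $w_i\in\{1,\ldots,r\}$, with the following properties. The coordinates of weight $k$ have total real dimension $\dim(V_k/V_{k-1})$. If
$$\delta_\rho x=(\rho^{w_1}x_1,\ldots,\rho^{w_d}x_d),$$
then in the variable $\xi=\delta_{1/\rho}x$ the system $\Sigma^\rho$ becomes
\begin{equation}\label{rescaled}
\dot\xi_i=\lambda_i\xi_i+h^\rho_i(\xi,\omega),\qquad i=1,\ldots,d.
\end{equation}
Here $\lambda_i$ is an eigenvalue of $A_{w_i}$, and $x_i$ is complex exactly when $\lambda_i\notin\R$. Moreover:
\begin{enumerate}
\item The map $h^\rho$ extends smoothly to $\rho=0$, where the system has the form
\begin{equation}\label{triangular}
\hS:\quad\dot\xi_i=\lambda_i\xi_i+P_i(\xi_1,\ldots,\xi_{i-1},\omega).
\end{equation}
Each $P_i$ is a polynomial in the real coordinates, homogeneous of weight $w_i$ when $\omega$ has weight one. The coordinates can be chosen so that all its coefficients are as small as we wish.
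\item The system $\hS$ is an LCS satisfying the LARC on a homogeneous space $G/L\simeq\R^n$ of a simply connected nilpotent group.
\item Any other coordinates with these weights for which the limit exists give the same $\hS$, up to a polynomial automorphism commuting with the dilations.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Choose brackets $X_1,\ldots,X_n$, where $X_l$ contains exactly $k_l$ control fields, such that the $X_l(p)$ with $k_l\leq k$ form a basis of $V_k$. Use the chart $y\mapsto\rme^{y_nX_n}\circ\cdots\circ\rme^{y_1X_1}(p)$, and give $y_l$ the weight $k_l$. For a function $\phi$ and a multi-index $I$,
$$\partial^I\phi(0)=X^I\phi(p),\qquad X^I:=X_1^{I_1}\cdots X_n^{I_n}.$$

Call $Y_1\cdots Y_q$, with $Y_a\in\FC_{j_a}$, a product of weight $j=\sum j_a$. We claim that $\phi\mapsto Y_1\cdots Y_q\phi(p)$ is a combination of the functionals $\partial^I\phi(0)$ of weight at most $j$. Indeed, the factors can be permuted modulo shorter products of the same weight. The first factor enters only through its value at $p$, so it can be replaced by a combination of the $X_l$ of no larger weight. Doing this for each factor in turn proves the claim by induction on $q$.

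Thus products of weight less than $k_l$ annihilate $y_l$ at $p$. For $j\geq1$, it follows that the Taylor series of $f_jy_l$ has only terms of weight at least $k_l-1$. Since $f_0(p)=0$, we have $X^If_0y_l(p)=[X^I,f_0]y_l(p)$, and $[X^I,f_0]$ is a sum of products of the same weight as $X^I$. So $f_0y_l$ has only terms of weight at least $k_l$. By Taylor's formula, the rescaled system is smooth up to $\rho=0$, and its limit is homogeneous.

In the limit, the equations of weight $k$ consist of the linear term $A_k$ and of terms depending only on $\omega$ and on coordinates of smaller weight. Putting each $A_k$ in lower triangular real Jordan form gives (\ref{triangular}). Multiplying $x_1,x_2,\ldots$ successively by sufficiently small constants makes the coefficients of $P_1,P_2,\ldots$ small.

(2) Let $\hat f_0,\ldots,\hat f_m$ be the limit fields, and let $\mathfrak g$ be the Lie algebra generated by the fields $\operatorname{ad}^l_{\hat f_0}\hat f_j$, $l\geq0$, $j\geq1$. It is spanned by homogeneous polynomial fields of negative degree. Hence it is finite-dimensional and nilpotent, and its simply connected group $G$ acts polynomially on $\R^n$.

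The bracket of the $\hat f_j$ corresponding to $X_l$ takes the value $\partial/\partial y_l$ at $0$. So the $G$-orbit of $0$ is open. It is also invariant under dilations, and therefore equals $\R^n$. The flow of $\hat f_0$ normalizes $\mathfrak g$ and fixes $0$, so it is induced by automorphisms of $G$ that preserve the isotropy group $L$ of $0$.

(3) In such other coordinates, a field in $\FC_k$ lowers weights by at most $k$. So a new coordinate of weight $k$ is annihilated at $p$ by all products of smaller weight, and its Taylor series in $y$ starts with weight at least $k$. If $\psi$ is the change of coordinates, $\delta_{1/\rho}\circ\psi\circ\delta_\rho$ therefore converges to a block triangular polynomial map with Jacobian $\det d\psi(0)\neq0$. This map conjugates the two limits.
\end{proof}

We call $\hS$, with control range $\Omega$, the \emph{tangent LCS} at $p$.

\section{Controllability and control sets of $\hS$}\label{model}

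An index $i$ is called stable, central or unstable according as $\re\lambda_i$ is negative, zero or positive. Fix $\nu>0$ such that $|\re\lambda_i|\geq\nu$ for all non-central $i$, and put $|\xi|=\max_i|\xi_i|$. We will repeatedly use the following consequence of (\ref{triangular}):
\begin{equation}\label{difference}
\begin{array}{c}
\text{if two solutions with the same control agree in the coordinates before $i$,}\\
\text{then their $i$-th coordinates differ by $c\,\rme^{\lambda_it}$ for a constant $c$.}
\end{array}
\end{equation}

The system lifts to an invariant system on $\widehat G=G\rtimes\R$, where the second factor records time. Let $S\subset\widehat G$ be the semigroup of points reachable from the identity, so that $\OC^\pm(\xi)=S^{\pm1}\xi$. The lifted fields generate the Lie algebra of $\widehat G$. Hence $\inner S$ is a two-sided ideal of $S$ whose closure contains the identity.

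The first $i$ equations of (\ref{triangular}) form a system $\hS_i$, on whose state space $G$ also acts transitively. Everything in Section \ref{unique} applies, with the same proofs, to each $\hS_i$.

\subsection{The control set with nonempty interior}\label{unique}

\begin{definition}
A solution of $\hS$ defined on $\R$ is tempered if it has polynomial growth. We denote by $\TC$ the set of points lying on tempered solutions.
\end{definition}

\begin{lemma}\label{tempered}
It holds:
\begin{enumerate}
\item For each control $\omega$ and each choice $c$ of the central coordinates at time $0$, there is exactly one tempered solution $\xi[\omega,c]$. It is bounded by $C(1+|c|+|t|)^C$, with $C$ independent of $\omega$ and $c$.
\item A solution on $\R$ with $|\xi(t)|=O(\rme^{\nu|t|/2})$ is tempered.
\item The set $\TC$ is closed. If $\omega^j\to\omega$ weakly$^*$, then $\xi[\omega^j,c]\to\xi[\omega,c]$ locally uniformly.
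\item Let $\xi$ be tempered with control $\omega$, and let $\omega'=\omega$ on $(-\infty,0)$. Then some tempered solution $\eta$ with control $\omega'$ satisfies $\eta(t)-\xi(t)\to0$ as $t\to-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\xi_1,\ldots,\xi_{i-1}$ are known and have polynomial growth, and write $P_i(\tau)$ for the resulting forcing term. Set
\begin{equation}\label{formula}
\xi_i(t)=\left\{\begin{array}{ll}
\int_{-\infty}^t\rme^{\lambda_i(t-\tau)}P_i(\tau)\,d\tau,& i\text{ stable},\\[1mm]
\rme^{\lambda_it}c_i+\int_0^t\rme^{\lambda_i(t-\tau)}P_i(\tau)\,d\tau,& i\text{ central},\\[1mm]
-\int_t^{\infty}\rme^{\lambda_i(t-\tau)}P_i(\tau)\,d\tau,& i\text{ unstable}.
\end{array}\right.
\end{equation}
This has polynomial growth. For non-central $i$, every other solution of the $i$-th equation grows at least like $\rme^{\nu|t|}$ in one direction. Induction on $i$ gives (1) and (2). Item (3) follows from the bound and the uniqueness in (1), by compactness of trajectories.

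For (4), we construct $\eta$ inductively so that $\eta_i-\xi_i=O(|t|^C\rme^{\nu t})$ as $t\to-\infty$, with $C$ depending on $i$. If this holds before the index $i$, the difference $\Delta$ of the two forcing terms satisfies a bound of the same type. For non-central $i$, formula (\ref{formula}) gives the required estimate. For central $i$, choose the initial value so that $\eta_i(t)-\xi_i(t)=\int_{-\infty}^t\rme^{\lambda_i(t-\tau)}\Delta(\tau)\,d\tau$.
\end{proof}

The next lemma adapts Da Silva's observation that open reachable sets on a group contain the center-unstable subgroup, or a coset of it \cite{DS16,DS26}. Those results do not apply directly, because the lift of $\hS$ to $G$ need not have an open reachable set.

\begin{lemma}\label{key}
Let $q$ be an interior point of a control set of $\hS$. There is a periodic control $\omega^*$ with the following property. If the $\omega^*$-solution with $\xi(0)=y$ has polynomial growth as $t\to-\infty$, then $y\in\OC^+(q)$. If it has polynomial growth as $t\to+\infty$, then $y\in\OC^-(q)$.
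\end{lemma}

\begin{proof}
An element of $\inner S$ close to the identity sends $q$ into the interior of its control set, from where we can return to $q$. Hence some $\sigma\in\inner S$ fixes $q$. Let $\omega^*$ be the periodic extension of a control producing $\sigma$.

Put $\alpha(g)=\sigma g\sigma^{-1}$ for $g\in G$. Let $G^{+,0}$ and $G^-$ be the connected subgroups associated with the eigenvalues of $d\alpha$ of modulus at least $1$ and less than $1$, respectively. Choose a neighborhood $U$ of the identity in $G^{+,0}$ with $U\sigma\subset S$, and let $U_j=U\alpha(U)\cdots\alpha^{j-1}(U)$. Then
$$U_jq=(U\sigma)^jq\subset\OC^+(q).$$

We claim that $G=\bigcup_jU_jG^-$, and we argue by induction on $\dim G$. Let $Z$ be a minimal nontrivial connected $\alpha$-invariant subgroup of the center. On $Z$, the map $\alpha$ is multiplication by a real or complex number. The claim for $G/Z$ writes any element of $G$ as $uzg^-$, with $u\in U_j$, $z\in Z$ and $g^-\in G^-$. If the number has modulus less than one, then $z\in G^-$. Otherwise all the sets $\alpha^l(U)$, $l\geq0$, contain a fixed ball of $Z$, and $uz\in U_{j'}$ for large $j'$. This proves the claim.

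Now suppose that $\sigma^{-l}y$ grows polynomially as $l\to+\infty$. By transitivity and the claim, $y=uy'$ with $u\in U_j$ and $y'\in G^-q$. Then $\sigma^ly'\to q$, while
$$\sigma^{-l}y'=\alpha^{-l}(u^{-1})\,\sigma^{-l}y$$
grows polynomially, because $u\in G^{+,0}$. If $y'\neq q$, apply (\ref{difference}) to the first coordinate in which they differ. The difference tends to zero in positive time, so it grows exponentially in negative time, a contradiction. Thus $y=uq\in\OC^+(q)$.

The second assertion follows by using $\sigma^{-1}\in\inner S^{-1}$.
\end{proof}

\begin{theorem}\label{structure}
The system $\hS$ has at most one control set $\hC$ with nonempty interior. If $\hC$ exists, then $\cl\hC=\TC$, and $\TC\setminus\inner\hC$ has Lebesgue measure zero. In that case, $\hC$ is bounded if and only if $A$ is hyperbolic, and $\hC=\R^n$ if and only if all eigenvalues of $A$ have zero real part.
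\end{theorem}

\begin{proof}
Interior points of $\hC$ lie on periodic solutions and $\TC$ is closed, so $\cl\hC\subset\TC$. Take $q\in\inner\hC$ and the control $\omega^*$ of Lemma \ref{key}, of period $T$. Given $\omega$ and $c$, let $\omega^j$ equal $\omega$ on $[-jT,jT]$ and $\omega^*$ elsewhere. The solution $\xi[\omega^j,c]$ belongs to $\OC^+(q)$ at time $-jT$ and to $\OC^-(q)$ at time $jT$. Hence $\xi[\omega^j,c](0)\in\inner\hC$, and these points converge to $\xi[\omega,c](0)$. So $\cl\hC=\TC$. Two control sets whose interiors are dense in the same set must meet, which gives uniqueness.

The set $\TC\setminus\inner\hC$ lies in $\partial\OC^+(q)\cup\partial\OC^-(q)$. Let $y\in\partial\OC^+(q)$ and $\sigma\in\inner S$. Then $S^{-1}\sigma y$ is a neighborhood of $y$, so it meets $\OC^+(q)$, and $\sigma y\in\OC^+(q)$. Thus $\partial\OC^+(q)$ is disjoint from its image under $\sigma$. But a compact set of positive measure meets its image under every diffeomorphism sufficiently $C^1$-close to the identity near that set. Letting $\sigma$ tend to the identity shows that $\partial\OC^+(q)$ is null. The same holds for $\partial\OC^-(q)$.

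By Lemma \ref{tempered}(1), the central coordinates are arbitrary on $\TC$, and the others are bounded in terms of them. If all indices are central, every solution is tempered, and Lemma \ref{key} gives $\OC^\pm(q)=\R^n$. The last assertions follow.
\end{proof}

\subsection{Spectral conditions for existence}

We handle the odd layers by the symmetry $\omega\mapsto-\omega$, as in \cite{Sus83}. For non-real eigenvalues we let the drift rotate a reachable direction, as in \cite{Brammer,CeCr}.

\begin{theorem}\label{spectral}
It holds:
\begin{enumerate}
\item If $A_k$ is invertible for every even $k$, then $\hC$ exists.
\item If $A_k$ has no real eigenvalue for any even $k$, then $0\in\inner\hC$.
\end{enumerate}
\end{theorem}

\begin{proof}
By homogeneity, for every real $a\neq0$ the map $\delta_a$ sends solutions with control $\omega$ to solutions with control $a\omega$.

(1) After shrinking $\Omega$, we may assume that $\Omega=-\Omega$. A fixed point of an element of $\inner S$ is an interior point of a control set. We show by induction on $i$ that some $\sigma\in\inner S$ has a fixed point in the state space of $\hS_i$. For $i=0$ this space is a point.

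Suppose that $\sigma$ fixes a point $q$ of the state space of $\hS_{i-1}$, and let $H\subset\widehat G$ be the stabilizer of $q$. An element of $H$ with time component $T$ acts on the fiber over $q$ as an affine map with linear part $\rme^{\lambda_iT}$. Since $G$ is transitive, $H$ is transitive on this fiber, and the time component $H\to\R$ is onto, hence open. If $\lambda_i\neq0$, move $\sigma$ inside $H\cap\inner S$ so that $\rme^{\lambda_iT}\neq1$. It then has a fixed point in the fiber.

If $\lambda_i=0$, then $w_i$ is odd. The group $H$ acts on the fiber by translations, through a surjective homomorphism $\ell:H\to\R$. So $I=\ell(H\cap\inner S)$ is a nonempty open subsemigroup of $\R$, and we may assume that $\ell(\sigma)\neq0$. Reversing the sign of the control gives an element $\sigma'\in S$ that fixes $\delta_{-1}q$ and translates the fiber over it by $-\ell(\sigma)$.

Both $q$ and $\delta_{-1}q$ are interior points of control sets of $\hS_{i-1}$. By Theorem \ref{structure}, some $\sigma_1\in S$ sends $q$ to $\delta_{-1}q$, and some $\sigma_2\in S$ sends it back. Then
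$$\ell\big(\sigma\sigma_2(\sigma')^j\sigma_1\big)=\ell(\sigma\sigma_2\sigma_1)-j\,\ell(\sigma)\in I\qquad(j\geq0).$$
Thus $I$ has elements of both signs. Being open, it contains rational numbers of both signs, and so it contains $0$. This provides the fixed point.

(2) We show by induction that $\hS_i$ is controllable with unrestricted controls. Assume this for $\hS_{i-1}$, and let $\mathcal R$ be the set reachable from $0$ for $\hS_i$. It has nonempty interior, so it contains two points of one fiber. Steering their common base point to $0$, we find a nonzero point of $\mathcal R$ in the fiber over $0$.

The part of $\mathcal R$ in that fiber contains $0$, and is invariant under multiplication by $a^{w_i}$, $a\neq0$, and by $\rme^{\lambda_it}$, $t\geq0$. Either $\lambda_i$ is real and $w_i$ is odd, or $\lambda_i\notin\R$. In both cases $\mathcal R$ contains the whole fiber over $0$. Each control maps fibers onto fibers, so $\mathcal R$ is the whole space. The same argument in reversed time completes the induction.

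By Proposition \ref{standard}(2), some piecewise constant control steers $0$ to $0$ with rank $n$. After a dilation, it takes values in $\Omega$. Hence $0$ is interior to both $\OC^+(0)$ and $\OC^-(0)$.
\end{proof}

\section{Control sets of $\Sigma^\rho$ near the equilibrium}\label{nonlin}

For $R>0$, write
$$\|\xi\|=\max_i|\xi_i|^{1/w_i},\qquad|\xi|_R=|\delta_{1/R}\xi|,\qquad B_R=\{\|\xi\|\leq R\}=\{|\xi|_R\leq1\},$$
and put $\kappa=\nu/(4r)$. By Proposition \ref{tangent}(1), we can choose the coordinates, and then any sufficiently small $\varepsilon>0$, so that $h^\rho(\cdot,\omega)$ is bounded by $\kappa/2$ and is $\kappa/2$-Lipschitz on $\{|\xi|\leq2\}$, for $0\leq\rho\leq\varepsilon$ and $\omega\in\Omega$. We also require the LARC on $B_\varepsilon$. In the original coordinates $x$, let
$$N=\inner B_\varepsilon,\qquad N'=\inner B_{\varepsilon/2}.$$

The identity $h^\rho(\delta_R\xi,\omega)=\delta_Rh^{\rho R}(\xi,\omega/R)$ carries these bounds to every scale between $\rho$ and $\varepsilon$. Namely, if $1\leq R\leq\varepsilon/\rho$ and $|\xi|_R,|\xi'|_R\leq2$, then
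\begin{equation}\label{estimate}
|h^\rho(\xi,\omega)|_R\leq\frac\kappa2,\qquad
|h^\rho(\xi,\omega)-h^\rho(\xi',\omega)|_R\leq\frac\kappa2\,|\xi-\xi'|_R.
\end{equation}

\subsection{Convergence to the control set of $\hS$}

A periodic trajectory may pass very close to $p$ and also travel across $N$. The next lemma shows that it can change scale only slowly.

\begin{lemma}\label{growth}
Let $0<\rho\leq\varepsilon$, and let $\xi:\R\to B_{\varepsilon/\rho}$ be a solution of (\ref{rescaled}). Then
$$\|\xi(t)\|\leq\rme^{\kappa|t|}\max\{1,\|\xi(0)\|\}\qquad\text{for all }t\in\R.$$
If $A$ is hyperbolic, then $\xi(\R)\subset B_1$.
\end{lemma}

\begin{proof}
Define
$$R(t)=\max\Big\{1,\ \sup_\tau\rme^{-\kappa|t-\tau|}\|\xi(\tau)\|\Big\}.$$
Then $\|\xi(t)\|\leq R(t)\leq\varepsilon/\rho$ and $R(\tau)\leq\rme^{\kappa|t-\tau|}R(t)$. By (\ref{estimate}), the forcing term of the $i$-th equation is at most $\frac\kappa2R(t)^{w_i}$. For non-central $i$, the bounded function $\xi_i$ is given by the corresponding integral in (\ref{formula}), with $h_i^\rho$ in place of $P_i$. Therefore
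\begin{equation}\label{noncentral}
|\xi_i(t)|\leq\frac{\kappa/2}{\nu-r\kappa}\,R(t)^{w_i}<R(t)^{w_i}.
\end{equation}

If $R(0)=1$, the asserted inequality holds. Suppose that $R(0)>1$. Since $\xi$ is bounded, the supremum defining $R(0)$ is attained at some $t_*$, and then
$$\|\xi(t_*)\|=\rme^{\kappa|t_*|}R(0)=R(t_*).$$
By (\ref{noncentral}), some central index $i$ has $|\xi_i(t_*)|=R(t_*)^{w_i}$. This cannot happen if $A$ is hyperbolic, which proves the last assertion after a shift of time.

In general, we have $|\xi_i(t)|\leq(\rme^{\kappa|t|}R(0))^{w_i}$, with equality at $t_*$. Suppose that $t_*\neq0$, and move from $t_*$ towards $0$. The right side initially decreases at the rate $\kappa w_iR(t_*)^{w_i}$. Since $\re\lambda_i=0$, the left side changes at a rate of at most $\frac\kappa2R(t)^{w_i}$. This contradicts the inequality. So $t_*=0$ and $R(0)=\|\xi(0)\|$.
\end{proof}

We can now prove the main result.

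\begin{theorem}\label{main}
Let $p$ be an equilibrium of the drift at which the LARC holds. Assume that the tangent LCS has a control set $\hC$ with nonempty interior. Then, for all small $\rho$, the system $\Sigma^\rho$ has a control set $\CC^\rho$ in $N$ with the following properties.
\begin{enumerate}
\item For each compact $K\subset\inner\hC$ there is $T>0$ such that, for all small $\rho$, we have $\delta_\rho K\subset\inner\CC^\rho$, and any two points of $\delta_\rho K$ can be joined inside $N$ in time at most $T$.
\item If $K$ is compact and disjoint from $\cl\hC$, then $\delta_\rho K$ is disjoint from $\cl\CC^\rho$ for all small $\rho$.
\item The indicator function of $\delta_{1/\rho}\CC^\rho$ converges to that of $\hC$ almost everywhere and in $L^1_{\rm loc}$.
\item For each $R>0$ and all small $\rho$, every control set in $N'$ that has nonempty interior and meets $B_{R\rho}$ is contained in $\CC^\rho$.
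\end{enumerate}
Conversely, suppose that there are a nonempty bounded open set $O$, a time $T$ and a sequence $\rho_j\to0$ such that $\Sigma^{\rho_j}$ joins any two points of $\delta_{\rho_j}O$ in time at most $T$. Then $\hC$ exists.
\end{theorem}

\begin{proof}
We work in the variable $\xi$, and keep the same names for the rescaled sets. Fix $q\in\inner\hC$.

(1) Enlarge $K$ to a compact neighborhood of $K\cup\{q\}$ in $\inner\hC$. For $y,y'\in K$, Proposition \ref{standard}(2) gives a piecewise constant control of $\hS$ that steers $y$ to $y'$ with rank $n$. By the implicit function theorem, for small $\rho$ the system (\ref{rescaled}) steers every point near $y$ to every point near $y'$, along nearby trajectories. A finite cover of $K\times K$ gives a uniform time and a uniform bound on these trajectories, so they stay in $N$ for small $\rho$. Define $\CC^\rho$ as the control set in $N$ that contains $q$. Then (1) holds.

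(2) Suppose that $\rho_j\to0$ and that $y_j\in\cl\CC^{\rho_j}$ converge to $y$. We may take $y_j\in\inner\CC^{\rho_j}$, so that $y_j=\xi^j(0)$ for a periodic solution $\xi^j$ in $N$. By Lemma \ref{growth}, a subsequence of the $\xi^j$ converges to a solution of $\hS$ through $y$, with $|\xi(t)|=O(\rme^{r\kappa|t|})$. It is tempered by Lemma \ref{tempered}(2). Theorem \ref{structure} gives $y\in\cl\hC$, which proves (2).

(3) This follows from (1) and (2), since $\cl\hC\setminus\inner\hC$ is null.

(4) Suppose that there are $\rho_j\to0$ and control sets $\CC_j$ violating the assertion. Choose periodic solutions $\xi^j$ in $\inner\CC_j$, with controls $\omega^j$, such that $\|\xi^j(0)\|\leq R+1$. As in (2), we may assume that $(\xi^j,\omega^j)$ converges to a tempered solution $(\xi,\omega)$ of $\hS$.

Let $\omega'$ equal $\omega$ for $t<0$ and the control $\omega^*$ of Lemma \ref{key} for $t\geq0$. Let $\eta$ be given by Lemma \ref{tempered}(4). By Lemma \ref{key},
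\begin{equation}\label{steer}
\hS\text{ steers }\eta(0)\text{ to }q.
\end{equation}
We approximate $\eta$ on $(-\infty,0]$ by solutions of the nonlinear system, using the Lyapunov--Perron method with a norm that follows the scale of $\xi^j$.

Put $b=\eta(0)-\xi(0)$, and choose $R_1\geq R+1$ with $|b|_{R_1}\leq1/5$. For $j$ so large that $R_1\leq\varepsilon/\rho_j$, and for continuous functions $e$ on $(-\infty,0]$, set
$$\mathsf R_j(t)=\min\{R_1\rme^{\kappa|t|},\,\varepsilon/\rho_j\},\qquad
[e]_j=\sup_{t\leq0}\rme^{\nu|t|/2}\,|e(t)|_{\mathsf R_j(t)}.$$
Lemma \ref{growth} gives $|\xi^j(t)|_{\mathsf R_j(t)}\leq1$. When $[e]_j\leq1$, put $\Delta=h^{\rho_j}(\xi^j+e,\omega^j)-h^{\rho_j}(\xi^j,\omega^j)$ and
$$(\mathcal Pe)_i(t)=\left\{\begin{array}{ll}
\int_{-\infty}^t\rme^{\lambda_i(t-\tau)}\Delta_i(\tau)\,d\tau,&\re\lambda_i\leq0,\\[1mm]
\rme^{\lambda_it}b_i-\int_t^0\rme^{\lambda_i(t-\tau)}\Delta_i(\tau)\,d\tau,&\re\lambda_i>0.
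\end{array}\right.$$
In the first integral $\mathsf R_j(\tau)\leq\rme^{\kappa(t-\tau)}\mathsf R_j(t)$, and in the second $\mathsf R_j(\tau)\leq\mathsf R_j(t)$. By (\ref{estimate}), the Lipschitz constant of $\mathcal P$ is at most
$$\frac\kappa2\max\Big\{\frac1{\nu/2-r\kappa},\,\frac2\nu\Big\}=\frac1{2r}\leq\frac12.$$
Also $[\mathcal P0]_j\leq1/5$. So $\mathcal P$ has a fixed point $e^j$ with $[e^j]_j\leq2/5$, and $\eta^j=\xi^j+e^j$ is a solution with control $\omega^j$. Because $\xi^j$ stays in $N'$, we have $|\eta^j|_{\varepsilon/\rho_j}\leq1/2+2/5<1$. Thus $\eta^j$ stays in $N$. Moreover,
\begin{equation}\label{decay}
|e^j(t)|\leq R_1^r\,\rme^{-\nu|t|/4}.
\end{equation}
Since $\xi^j$ is periodic in $\inner\CC_j$, it follows that $\eta^j(t)\in\inner\CC_j$ for sufficiently negative $t$.

By (\ref{decay}), any subsequential limit $\tilde\eta$ of the $\eta^j$ is a solution of $\hS$ with control $\omega$ such that $\tilde\eta-\eta\to0$ at $-\infty$. It has the same unstable coordinates at time $0$ as $\eta$. By (\ref{difference}), the first coordinate in which they differed would have to be unstable, which is impossible. Hence $\eta^j(0)\to\eta(0)$.

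For large $j$, the control in (\ref{steer}) therefore steers $\eta^j(0)$, inside $N$, into a fixed compact neighborhood of $q$ in $\inner\hC$. By (1), this neighborhood lies in $\inner\CC^{\rho_j}$. We have found a trajectory in $N$ from $\inner\CC_j$ to $\inner\CC^{\rho_j}$. Time reversal does not change the interiors of control sets, so the same argument gives a trajectory in the opposite direction. Then $\CC_j\subset\CC^{\rho_j}$, a contradiction.

For the converse, the solutions of $\hS$ starting in $O$ are uniformly bounded on $[0,T]$. By Gronwall's inequality, so are those of (\ref{rescaled}) for small $\rho$. Passing to the limit, $\hS$ joins any two points of $O$. So $O$ lies in a control set.
\end{proof}

Theorems \ref{spectral} and \ref{main} give criteria that involve only the flag and the linearized drift.

\begin{corollary}\label{nonlinear}
Let $p$ be an equilibrium of the drift at which the LARC holds.
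\begin{enumerate}
\item If $A_k$ is invertible for every even $k$, then conclusions (1)--(4) of Theorem \ref{main} hold.
\item If $A_k$ has no real eigenvalue for any even $k$, there are $c,T>0$ such that, for all small $\rho$, the system $\Sigma^\rho$ joins any two points of the neighborhood $B_{c\rho}$ of $p$ in time at most $T$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{sharp}
Both conditions are optimal in terms of the maps $A_k$. Let linear maps $A_k$ on spaces $E_k$ be given, with $E_1\neq0$. Suppose that $\ell\circ A_l=\mu\ell$ for an even $l$, a real $\mu$ and a nonzero $\ell\in E_l^*$. Choose $e\in E_l$ with $\ell(e)=1$, and a nonzero linear function $s$ on $E_1$.

On $\bigoplus E_k$, take the drift $\bigoplus A_k+s^le$. Take the control fields $s^{k-1}v$, where $v$ runs through a basis of $E_k$ for $k\neq l$, and of $\ker\ell$ for $k=l$. Homogeneity and brackets with the constant fields show that $V_k=E_1\oplus\cdots\oplus E_k$. So the LARC holds, and the layer maps are the given ones.

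Along solutions, $\dot\ell=\mu\ell+s^l$. Hence $\{\ell\geq0\}$ is positively invariant, and the system is not locally controllable at $0$. If $\mu=0$, all periodic solutions lie in $\{s=0\}$, so no control set has nonempty interior.
\end{remark}

\subsection{The hyperbolic case}

\begin{theorem}\label{hyperbolic}
Let $p$ be a hyperbolic equilibrium of the drift at which the LARC holds. For all small $\rho$, the system $\Sigma^\rho$ has exactly one control set $\CC^\rho$ in $N$ with nonempty interior. Its closure is the union of the trajectories that remain in $N$ for all $t\in\R$. The Hausdorff distance between $\delta_{1/\rho}\CC^\rho$ and $\hC$ is $O(\rho)$, and in the coordinates $x$,
$$\lim_{\rho\to0}\frac{\operatorname{vol}\CC^\rho}{\rho^Q}=\operatorname{vol}\hC\in(0,\infty),\qquad Q=\sum_{k=1}^rk\dim(V_k/V_{k-1}).$$
\end{theorem}

\begin{proof}
The sets $\hC$ and $\CC^\rho$ exist by Theorems \ref{spectral} and \ref{main}. By Lemma \ref{growth}, every rescaled solution that remains in $N$ for all time lies in $B_1$.

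Fix $\omega$ and $0\leq\rho<\varepsilon$. The integrals (\ref{formula}), with $h_i^\rho(\xi,\omega)$ in place of $P_i$, define a self-map of the space of continuous functions $\R\to B_1$. By (\ref{estimate}) it is a contraction, with constant $\kappa/(2\nu)\leq1/8$. So there is exactly one solution $\xi^\rho[\omega]$ in $B_1$. Since $h^\rho-h^0=O(\rho)$ on $B_1$,
\begin{equation}\label{rate}
\sup_{\omega,\,t}\big|\xi^\rho[\omega](t)-\xi^0[\omega](t)\big|=O(\rho).
\end{equation}
By uniqueness and compactness, $\xi^\rho[\omega](0)$ is weakly$^*$ continuous in $\omega$. Its values form a compact set $E^\rho$, and $E^0=\TC$.

For $\rho>0$, the set $E^\rho$ contains all periodic points in $N$, and hence every rescaled control set with nonempty interior. Choose a periodic control belonging to a periodic solution in $\inner\CC^\rho$. If $\omega$ agrees with it outside a bounded interval, continuity applied to the shifts of $\omega$ shows that $\xi^\rho[\omega]$ approaches this periodic solution in both time directions. So $\xi^\rho[\omega](0)\in\delta_{1/\rho}\inner\CC^\rho$. Such controls are weakly$^*$ dense, and therefore $E^\rho=\delta_{1/\rho}\cl\CC^\rho$.

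This gives the uniqueness and the description of the closure. The Hausdorff estimate follows from (\ref{rate}). The volume formula follows from Theorem \ref{main}(3), because all the rescaled sets lie in $B_1$ and $\det\delta_\rho=\rho^Q$.
\end{proof}

\begin{corollary}
Let $M$ be compact. Suppose that the chain recurrent set of $f_0$ consists of hyperbolic equilibria $p_1,\ldots,p_l$, and that the LARC holds at each of them. Then, for small $\rho$, the system $\Sigma^\rho$ has exactly $l$ control sets with nonempty interior, namely those of Theorem \ref{hyperbolic}.
\end{corollary}

\begin{proof}
Choose disjoint neighborhoods $N_i$ of the $p_i$ as above. Trajectories of $\Sigma^\rho$ are $O(\rho)$-pseudo-orbits of $f_0$. A Hausdorff limit of closed pseudo-orbits, with errors tending to zero, is a connected subset of the chain recurrent set. Hence, for small $\rho$, every trajectory of duration at least one with sufficiently close endpoints stays in a single $N_i$.

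If $x$ and $y$ belong to a control set, any trajectory from $x$ to a point close enough to $y$ can be prolonged to a trajectory of this kind. So the control sets of $\Sigma^\rho$ are exactly its control sets in the various $N_i$.
\end{proof}

\begin{remark}
A symmetry can force the Kalman condition to fail. Consider the Lorenz system
$$\dot x=10(y-x),\qquad\dot y=28x-y-xz+\rho\omega,\qquad\dot z=xy-\tfrac83z$$
at the origin. Here $V_1=\{z=0\}$. The field $Y=10\,\partial_x+x\,\partial_z$ belongs to $\FC_1$, and $[Y,[Y,f_0]](0)=10(20-\frac83)\partial_z$, so $V_2=\R^3$. The tangent LCS is obtained by deleting the term $xz$. The local control set has volume asymptotic to $c\rho^4$, with $c>0$.
\end{remark}

\subsection{The singular case}

\subsubsection{Planar systems and the Heisenberg group}\label{plane}

Let $n=2$, $m=1$, $\dim V_1=1$ and $\dim V_2=2$. The tangent LCS has the form $\dot s=\beta s+b\omega$, $\dot z=\mu z+\alpha s^2+a\omega s$, where $\beta=A_1$, $\mu=A_2$ and $b\neq0$. Replacing $z$ by $z-as^2/(2b)$ removes the last term. The LARC forces the new coefficient of $s^2$ to be nonzero, so after scaling we get
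\begin{equation}\label{heis}
\dot s=\beta s+\omega,\qquad\dot z=\mu z+s^2.
\end{equation}
Here $\mathfrak g=\operatorname{span}\{\partial_s,s\partial_z,\partial_z\}$ is the Heisenberg algebra, and (\ref{heis}) is one of the systems $\Sigma_{1,0}$ of \cite{DDK}. It is singular in the sense of that paper when $\beta\mu=0$.

If $\mu\neq0$, Corollary \ref{nonlinear}(1) applies, even when $\beta=0$. For $\beta=0$ and $\mu<0$, the limit set is, in other coordinates, the region of \cite[Theorem 3.3(2)]{DDK}. For instance, if $\mu=-1$ and $\Omega=[-1,1]$, formula (\ref{formula}) gives
$$\cl\hC=\big\{(s,z):\ s^2-2|s|+2-2\rme^{-|s|}\leq z\leq s^2+2|s|+2\big\}.$$

If $\mu=0$, the system (\ref{heis}) has only one-point control sets \cite[Theorem 3.4(2) and Proposition 3.5]{DDK}, and higher-order terms matter. The systems $\dot s=-s+\rho\omega$, $\dot z=s^2+\phi(z)$ with $\phi(0)=\phi'(0)=0$ all have the same tangent LCS. For $\phi=z^2$, no control set has nonempty interior. For $\phi=-z^3$ one does, by Proposition \ref{standard}(3).

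\subsubsection{A polynomial system with infinitely many control sets}

One might expect analyticity and the LARC to leave only finitely many control sets with nonempty interior near $p$. We show that this is false. The term $s^2$ of (\ref{heis}) lets the control push in one direction only, and we combine it with a drift whose average in that direction changes sign infinitely often. For polynomial vector fields without control, an oscillating average was used in \cite{BZ} to produce infinitely many limit cycles.

\begin{theorem}\label{infinite}
There is a polynomial one-input system on $\R^6$, with $\Omega=[-1,1]$ and $f_0(0)=0$, that satisfies the LARC everywhere and has the following property. For each $0<\rho\leq1/2$, every neighborhood of $0$ meets infinitely many control sets of $\Sigma^\rho$ with nonempty interior.
\end{theorem}

\begin{proof}
\emph{Step 1. An oscillating average.} For $\mathbf v=(\zeta,u)\in\mathbb C^2$ and a real parameter $y$, put $D=1-|\zeta|^2$ and
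$$F(\mathbf v,y)=\Big(\tfrac{\rmi}4\,\big|1+y-(1-y)\zeta\big|^2\zeta+D\zeta,\ \ (\rmi-y)u+y\zeta\Big).$$
Let $0<y<1/2$ and $\gamma=(1-y)/(1+y)$. On the invariant set $\{|\zeta|=1\}$, substitute
$$\zeta=\frac{\rme^{\rmi\theta}+\gamma}{1+\gamma\rme^{\rmi\theta}}=\sum_{k\geq0}c_k\rme^{\rmi k\theta},\qquad c_0=\gamma,\quad c_k=(1-\gamma^2)(-\gamma)^{k-1}\ \ (k\geq1).$$
The first equation of $\dot{\mathbf v}=F$ becomes $\dot\theta=y$. The second has a periodic solution $u=W(\theta)$, with mean square $E(y)$, where
$$W(\theta)=\sum_{k\geq0}\frac{c_k\rme^{\rmi k\theta}}{1+\rmi(k-1/y)},\qquad E(y)=\sum_{k\geq0}\frac{c_k^2}{1+(k-1/y)^2}.$$

As $y\to0$, we have $1-\gamma^2\sim4y$ and $\gamma^{1/y}\to\rme^{-2}$. Put $a_l=1/l$ and $b_l=1/(l-\frac12)$. Dominated convergence gives
$$\frac{E(a_l)}{a_l^2}\to1+16\rme^{-4}\pi\coth\pi,\qquad\frac{E(b_l)}{b_l^2}\to1+16\rme^{-4}\pi\tanh\pi.$$
Let $c=1+16\pi\rme^{-4}$ and $\mathsf m(y)=E(y)-cy^2$. For some $c'>0$ and all large $l$,
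\begin{equation}\label{signs}
\mathsf m(a_l)\geq c'a_l^2,\qquad\mathsf m(b_l)\leq-c'b_l^2.
\end{equation}

\emph{Step 2. A corrector.} Let $P$ and $P_0$ be the periodic solutions of
$$yP'+(\rmi-y)P=-\overline W,\qquad yP_0'=E(y)-|W|^2,\quad P_0(0)=0.$$
On $\{|\zeta|=1\}$, put $e=u-W(\theta)$ and
$$\chi_y=\frac{|e|^2}{2y}+2\re(Pe)+P_0.$$
Since $\dot e=(\rmi-y)e$, the derivative of $\chi_y$ along $F$ equals $E(y)-|u|^2$.

Extend $\chi_y$ through the radial projection $\zeta\mapsto\zeta/|\zeta|$, multiplying by a fixed cutoff that vanishes near $\zeta=0$ and equals one near $|\zeta|=1$. The Fourier divisors above have modulus at least $y$, and $1-\gamma\geq y$. So there is a positive integer $C$ such that the $C^2$-norm of $\chi_y$ on
$$\mathcal B=\{|\zeta|\leq3/2,\ |u|\leq2\}$$
is at most $y^{-C}$. Consequently, uniformly on $\mathcal B$,
\begin{equation}\label{cobound}
|u|^2-cy^2+d\chi_y\big(F(\mathbf v,y)\big)=\mathsf m(y)+O(y^{-C}|D|).
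\end{equation}

\emph{Step 3. The system.} Put $J=2C+4$,
$$H(\mathbf v,y)=y^J(|u|^2-cy^2)+D^2,\qquad\mathbf b(s)=(s,s^2,s^3,s^4)\in\R^4=\mathbb C^2.$$
On the space of $(s,y,z)\in\R\times\R\times\mathbb C^2$, consider
$$\left\{\begin{array}{l}
\dot s=-s+\rho\omega,\\
\dot y=s^2+y^{J+4}H(z/y,y),\\
\dot z=s^2\mathbf b(s)+y^5F(z/y,y)+y^{J+3}H(z/y,y)\,z.
\end{array}\right.$$
The degrees of $F$ and $H$ in $\mathbf v$ are $3$ and $4$, so the system is polynomial and its drift vanishes at $0$. The fields $\partial_s$ and $\operatorname{ad}^k_{\partial_s}f_0$, $2\leq k\leq6$, span $\R^6$ at every point.

For $y>0$, the variable $\mathbf v=z/y$ satisfies
$$\dot{\mathbf v}=y^4F(\mathbf v,y)+\frac{s^2}{y}\big(\mathbf b(s)-\mathbf v\big).$$
If $|s|\leq1/2$, then $|\mathbf b(s)|\leq1$, and this field points strictly inward on $\partial\mathcal B$. Also, while $\mathbf v\in\mathcal B$ and $y$ is small, $\dot y$ is bounded below by a multiple of $-y$. Hence
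$$\mathcal W=\{|s|\leq1/2,\ y>0,\ \mathbf v\in\mathcal B\}$$
is positively invariant for $\rho\leq1/2$.

\emph{Step 4. Barriers.} For small $a>0$, let $\Psi_a=y+a^{2J}\chi_a(\mathbf v)$. On $\mathcal W$ we have $|\Psi_a-y|\leq a^{2J-C}$. At points of $\mathcal W$ where $\Psi_a=a$, as $a\to0$,
$$\dot\Psi_a=(1+o(1))s^2+y^4\Big[y^JH(\mathbf v,y)+a^{2J}d\chi_a\big(F(\mathbf v,y)\big)\Big].$$
Replacing $y$ by $a$ inside the bracket changes it by $O(a^{3J-C-1})$. By (\ref{cobound}),
$$\dot\Psi_a=(1+o(1))s^2+y^4a^{2J}\Big[\mathsf m(a)+a^{-J}D^2+O(a^{-C}|D|)+O(a^3)\Big].$$
Completing the square gives $a^{-J}D^2+O(a^{-C}|D|)\geq-O(a^4)$. So (\ref{signs}) has two consequences for large $l$.

First, $\dot\Psi_{a_l}>0$ wherever $\Psi_{a_l}=a_l$ in $\mathcal W$. Thus $\mathcal W_l=\mathcal W\cap\{\Psi_{a_l}\geq a_l\}$ is positively invariant for $\Sigma^\rho$.

Second, $\dot\Psi_{b_l}<0$ wherever $\Psi_{b_l}=b_l$ and $s=D=0$. By compactness, this remains true for $|s|,|D|\leq d_l$, with some $0<d_l<1/2$.

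\emph{Step 5. The control sets.} We have $\dot D=-2y^4|\zeta|^2D+O(s^2/y)$. Hence, for sufficiently small $\rho_l\leq\min\{\rho,d_l,1/l\}$, the nonempty compact set
$$K_l=\mathcal W_l\cap\{\Psi_{b_l}\leq b_l,\ |D|\leq d_l,\ |s|\leq\rho_l\}$$
is positively invariant for $\Sigma^{\rho_l}$. By Proposition \ref{standard}(3), it contains a control set of $\Sigma^{\rho_l}$ with nonempty interior. That set lies in a control set $\CC_l$ of $\Sigma^\rho$.

The gap $a_l-b_{l+1}$ has order $l^{-2}$, which is much larger than $a_l^{2J-C}$. So $K_{l'}$ is disjoint from $\cl\mathcal W_l$ for $l'>l$. Since $\mathcal W_l$ is positively invariant and contains $K_l$, the sets $\CC_l$ are pairwise distinct for large $l$. Finally, $s$, $y$ and $z$ are $O(1/l)$ on $K_l$, so these control sets accumulate at the origin.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} Ayala V, Tirao J. Linear control systems on Lie groups and controllability. Proc Sympos Pure Math. 1999;64:47-64.

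\bibitem{BS} Bianchini RM, Stefani G. Graded approximations and controllability along a trajectory. SIAM J Control Optim. 1990;28:903-924.

\bibitem{BZ} Bobie\'nski M, \.Zo{\l}\c{a}dek H. A counterexample to a multidimensional version of the weakened Hilbert's 16th problem. Mosc Math J. 2007;7:1-20.

\bibitem{Brammer} Brammer RF. Controllability in linear autonomous systems with positive controllers. SIAM J Control. 1972;10:339-353.

\bibitem{CeCr} Cerpa E, Cr\'epeau E. Boundary controllability for the nonlinear Korteweg-de Vries equation on any critical domain. Ann Inst H Poincar\'e Anal Non Lin\'eaire. 2009;26:457-475.

\bibitem{CK} Colonius F, Kliemann W. The Dynamics of Control. Birkh\"auser: Boston; 2000.

\bibitem{CS} Colonius F, Spadini M. Uniqueness of local control sets. J Dyn Control Syst. 2003;9:513-530.

\bibitem{Crouch} Crouch PE. Solvable approximations to control systems. SIAM J Control Optim. 1984;22:40-54.

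\bibitem{DS16} Da Silva A. Controllability of linear systems on solvable Lie groups. SIAM J Control Optim. 2016;54:372-390.

\bibitem{DS25} Da Silva A. Existence and uniqueness of control sets with a nonempty interior for linear control systems on solvable groups. arXiv:2501.07757.

\bibitem{DS26} Da Silva A. Open reachable sets and control sets for linear control systems on Lie groups. arXiv:2612.26591.

\bibitem{DDK} Da Silva A, Duman O, Kizil E. One-input linear control systems on the homogeneous spaces of the Heisenberg group - The singular case. arXiv:2401.16925.

\bibitem{DDR} Da Silva A, Duman O, Rojas AFP. A complete classification of control sets for singular linear control systems on the Heisenberg group. arXiv:2510.08751.

\bibitem{DKD} Da Silva A, Kizil E, Duman O. Linear control systems on homogeneous spaces of the Heisenberg group. J Dyn Control Syst. 2023;29:2065-2086.

\bibitem{DR} Da Silva A, Rojas AFP. Weak condition for the existence of control sets with a nonempty interior for linear control systems on nilpotent groups. arXiv:2311.07364.

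\bibitem{Hermes} Hermes H. Nilpotent and high-order approximations of vector field systems. SIAM Rev. 1991;33:238-264.

\bibitem{Jouan} Jouan P. Equivalence of control systems with linear systems on Lie groups and homogeneous spaces. ESAIM Control Optim Calc Var. 2010;16:956-973.

\bibitem{Kawan} Kawan C. On the structure of uniformly hyperbolic chain control sets. arXiv:1510.02042.

\bibitem{Markus} Markus L. Controllability of multi-trajectories on Lie groups. In: Dynamical Systems and Turbulence, Warwick 1980. Lecture Notes in Mathematics 898, 250-265.

\bibitem{Mitchell} Mitchell J. On Carnot-Carath\'eodory metrics. J Differential Geom. 1985;21:35-45.

\bibitem{Sus76} Sussmann HJ. Some properties of vector field systems that are not altered by small perturbations. J Differ Equ. 1976;20:292-315.

\bibitem{Sus83} Sussmann HJ. Lie brackets and local controllability: a sufficient condition for scalar-input systems. SIAM J Control Optim. 1983;21:686-713.

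\end{thebibliography}
\end{document}
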